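\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb}

\begin{document}

\title{On Doubly Sparse Compressed Sensing\\ by Polynomial Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kabatiansky, Vl\u{a}du\c{t} and Tavernier showed, by composing two
Reed--Solomon codes, that $2(t+l)$ linear measurements determine a
$t$-sparse real vector even if $l$ of them are arbitrarily wrong. We
prove this by counting the roots of one polynomial: the measurements
are the next values of the polynomial which interpolates the vector.
The same matrix serves all $t$ and $l$ with a given sum. Optimality and
a one-stage quadratic recovery algorithm are also proved in full,
without appeal to results of coding theory.
\end{abstract}

\section{Introduction and Definitions}

Denote by $\|x\|_0$ the number of nonzero coordinates of a vector
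$x=(x_1,\ldots,x_n)\in\mathbb{R}^n$, and say that $x$ is $t$-sparse if
$\|x\|_0\leq t$. In Compressed Sensing (CS) \cite{Donoho,CT} one looks
for an $r\times n$ matrix $H$, with $r$ small, such that every
$t$-sparse $x$ can be found from its noisy measurements
\begin{equation}
\hat{s}=Hx^{T}+e. \label{CS}
\end{equation}
In the doubly sparse problem \cite{KV,KVT} all that is known about the
error is $\|e\|_0\leq l$, and $x$ has to be found exactly. Throughout,
$n,t\geq1$ and $l\geq0$ are integers. The following definition and its
reformulation come from \cite{KV,KVT}.

\begin{definition}
A $(t,l)$-CS matrix is a real matrix $H$ for which $Hx^T$ and $Hy^T$
differ in at least $2l+1$ positions whenever $x\neq y$ are $t$-sparse.
\end{definition}

The differences of distinct $t$-sparse vectors are exactly the nonzero
$2t$-sparse vectors. This proves

\begin{proposition}\label{prop}
$H$ is a $(t,l)$-CS matrix if and only if $0<\|z\|_0\leq 2t$ implies
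$\|Hz^T\|_0\geq 2l+1$.
\end{proposition}

The main result of Kabatiansky, Vl\u{a}du\c{t} and Tavernier \cite{KVT}
gives, for every $n$, an explicit $(t,l)$-CS matrix with $r=2(t+l)$
rows. It comes with a matching lower bound and a recovery algorithm of
quadratic complexity. Their matrix is assembled from two codes, which
are decoded one after the other.

We give a simpler proof of this result (Theorem~\ref{th:constr}), and
then prove the lower bound (Theorem~\ref{th:bound}) and the recovery
statement (Theorem~\ref{th:rec}). The construction needs only
Lagrange's formula and the fact that a nonzero polynomial has no more
roots than its degree. Earlier proofs and the origin of the ideas are
discussed in Section~\ref{disc}.

\section{Optimal Matrices by Extrapolation}

For $x\in\mathbb{R}^n$ let $f_x$ be the polynomial of degree less than
$n$ with $f_x(j)=x_j$ for $j=1,\ldots,n$. We measure its next $r$
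values:
\begin{equation}
Hx^T=\bigl(f_x(n+1),\ldots,f_x(n+r)\bigr)^T. \label{meas}
\end{equation}
By Lagrange's formula, the entries of this \emph{extrapolation matrix}
are
\begin{equation}
h_{ij}=\prod_{\substack{1\leq m\leq n\\ m\neq j}}\frac{n+i-m}{j-m},
\qquad 1\leq i\leq r,\quad 1\leq j\leq n. \label{entries}
\end{equation}

\begin{theorem}\label{th:constr}
For every $n$, the extrapolation matrix with $r=2(t+l)$ rows is a
$(t,l)$-CS matrix.
\end{theorem}

\noindent\textit{Proof.} Let $z\neq0$. The $n+r$ coordinates of $z$ and
$Hz^T$ are the values at $1,\ldots,n+r$ of a nonzero polynomial of
degree less than $n$. At most $n-1$ of them vanish, so
\begin{equation}
\|z\|_0+\|Hz^T\|_0\geq r+1. \label{count}
\end{equation}
If $\|z\|_0\leq 2t$, this gives $\|Hz^T\|_0\geq 2l+1$.
\hfill$\square$\medskip

For $n\geq2t$ no row can be saved. The argument for this is the
Singleton-type argument of \cite{KVT}, where $n\geq 2t$ is tacitly
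assumed. We write it so as to cover all $n$.

\begin{theorem}\label{th:bound}
The least number of rows of a $(t,l)$-CS matrix with $n$ columns is
$\min(n,2t)+2l$. In particular, it is $2(t+l)$ for $n\geq 2t$.
\end{theorem}

\noindent\textit{Proof.} Put $d=\min(n,2t)$. Inequality (\ref{count})
holds for every $r$, so $d+2l$ rows suffice. Conversely, let $H$ be any
$(t,l)$-CS matrix with $r$ rows. Fewer than $d$ homogeneous linear
equations in $d$ unknowns have a nonzero solution. Hence some $z\neq0$
supported on the first $d$ coordinates is orthogonal to the first $d-1$
rows of $H$ (to all rows, if there are fewer). By
Proposition~\ref{prop},
\[
2l+1\leq\|Hz^T\|_0\leq\max(0,\,r-d+1),
\]
and so $r\geq d+2l$. \hfill$\square$

\section{Recovery Algorithm for Extrapolation Matrices}

Let $H$ be the extrapolation matrix with $r=2(t+l)$ rows, and let
$\hat s$ be given by (\ref{CS}) with $\|x\|_0+\|e\|_0\leq t+l$. We guess
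that every coordinate of $x$ is zero and put these guesses beside the
measurements. This gives $n+r$ points of the plane:
\[
\pi_j=(j,0)\quad(1\leq j\leq n),\qquad
\pi_{n+i}=(n+i,\hat{s}_i)\quad(1\leq i\leq r).
\]
The graph of $f_x$ misses $\pi_j$ only if $x_j\neq0$, and misses
$\pi_{n+i}$ only if $e_i\neq0$. Thus \emph{it passes through at least
$n+t+l$ of these points}.

We find $f_x$ by the method of Welch and Berlekamp \cite{WB,GS}, taking
the points one at a time as in K\"otter's interpolation algorithm
\cite{Koetter}. For a nonzero polynomial of the form $A(X)+B(X)Y$ put
\[
D(A+BY)=\max(\deg A,\ \deg B+n-1),
\]
where $\deg 0=-\infty$. This number is an upper bound for
$\deg(A+Bf_x)$. The algorithm keeps two such polynomials.

\begin{enumerate}
\item Start with the pair $(X-1)\cdots(X-n)$ and $Y$.
\item For $i=n+1,\ldots,n+r$ do the following, unless both members of
the pair vanish at $\pi_i$. Among the members not vanishing at $\pi_i$
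choose one with least $D$. Call it $P$, call the other member $Q$, and
replace the pair by
\[
(X-i)P\qquad\mbox{and}\qquad Q-\frac{Q(\pi_i)}{P(\pi_i)}\,P.
\]
\item Take a member $A+BY$ of the final pair with least $D$. Divide
$-A$ by $B$, and output the values of the quotient at $1,\ldots,n$.
\end{enumerate}

\begin{theorem}\label{th:rec}
If $\|x\|_0+\|e\|_0\leq t+l$, in particular if $\|x\|_0\leq t$ and
$\|e\|_0\leq l$, the algorithm outputs $x$. It uses $O(n^2+r^2)$
operations over $\mathbb{R}$.
\end{theorem}

\noindent\textit{Proof.} The initial polynomials are linearly
independent over $\mathbb{R}[X]$ and vanish at $\pi_1,\ldots,\pi_n$. A
replacement in Step~2 preserves independence and common zeros, and
makes $\pi_i$ a common zero. It raises $D(P)$ by one. It does not raise
$D(Q)$, because either $Q(\pi_i)=0$ or $D(P)\leq D(Q)$. So the sum of
the two values of $D$, initially $2n-1$, is finally at most
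$2n-1+r<2(n+t+l)$.

Hence the polynomial $A+BY$ of Step~3 is nonzero, vanishes at all the
points, and has $D<n+t+l$. Then $A+Bf_x$ has degree less than $n+t+l$,
but has at least $n+t+l$ roots, one for each point $\pi_i$ on the graph
of $f_x$. Therefore $A+Bf_x=0$. Here $B\neq0$, since otherwise $A=0$ as
well. Thus $-A/B=f_x$, and the output is $x$.

All polynomials involved have degree $O(n+r)$. Each of the $r$ rounds
of Step~2 therefore costs $O(n+r)$ operations, and Steps~1 and~3 cost
$O((n+r)^2)$ with schoolbook arithmetic. \hfill$\square$\medskip

For $r=O(n)$ this is the bound $O(n^2)$ stated in \cite{KVT}. The term
$r^2$ is implicit there too, since a quadratic decoder is applied to a
code of length $r$.

\section{Discussion -- one code instead of two}
\label{disc}

The proof in \cite{KVT}, which follows the technique of \cite{VKL},
takes a Reed--Solomon code of length $n$ and passes to its parity-check
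matrix $\tilde H$. It then takes a generator matrix $G$ of a second
Reed--Solomon code, of length $r$, and applies a general statement on
products $G^T\tilde H$. Roots are counted for each of the two codes,
and recovery calls two decoders quoted from the literature. In
Theorem~\ref{th:constr} a single root count is the entire proof. The
parity-check matrix, the second code and the statement on products are
not needed, and recovery has one stage.

The resulting matrices are also different. The optimal product
$G^T\tilde H$ has rank at most $2t$, so for $n>2t$ it cannot
distinguish all $(t+1)$-sparse vectors, even without errors. The matrix
(\ref{entries}) depends only on $n$ and $t+l$. On the other hand, the
product construction accepts arbitrary constituent codes, which matters
over small finite fields, whereas extrapolation needs $n+r$ distinct
nodes.

Another short proof of the existence statement is contained in the work
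of Kaltofen and Pernet \cite[Theorem~4]{KP}. They use $x$ as the list
of \emph{coefficients} of a polynomial and evaluate it at positive
points. The roots must then be bounded by the number of terms, which
requires Descartes' rule of signs, and they obtain no polynomial-time
decoder for the full number of errors \cite[Remark~3]{KP}. When $x$ is
the list of \emph{values}, the bound by the degree is enough, and it
gives the decoder as well.

The tools we use are classical. In coding terms, (\ref{meas}) is
systematic encoding of a Reed--Solomon code \cite{RS}, and
(\ref{count}) is the distance bound for that code. Treating $(x,e)$ as
one sparse vector is a known idea, both in compressed sensing
\cite{LDB} and for data-syndrome codes \cite{ALB}. Up to scaling of
rows and columns, (\ref{entries}) is the Cauchy matrix
$\bigl(1/(n+i-j)\bigr)$, an instance of the correspondence in
\cite{RothSer}.

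The closest statement to Theorem~\ref{th:rec} that we know is a lemma
of Wang \cite[Lemma~3.2]{Wang}, stated in characteristic two for use in
tree codes. It decodes Cauchy sums under a joint bound on the numbers
of coefficients and errors, and the link with systematic Reed--Solomon
codes is pointed out there. That decoder uses interpolation, a stopped
Euclidean algorithm and a gcd computation, and with fast arithmetic it
is asymptotically quicker than ours. With the scaling (\ref{entries})
the unknown is a polynomial whose values are the coordinates of $x$, so
there is no rational function to reconstruct and reduce.

Finally, the recovery statement concerns exact arithmetic, as does that
of \cite{KVT}. We claim no stability under additional small errors in
all measurements, and do not address the question on such errors raised
in \cite{KVT}.

\section{Conclusion}

If a vector is regarded as the first $n$ values of a polynomial and its
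measurements as the following ones, then a nonzero coordinate and a
wrong measurement are errors of the same kind. Each costs two
measurements, which accounts for the number $2(t+l)$.

\end{document}
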